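# Synthetic Augmentation in High Dimensions: Why Balancing Fails, Why the Right Amount Is Exponential, and How Guidance Helps

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic minority samples are usually added until the two classes have about the same size. We show that this rule can be wrong by an exponential factor when the number of parameters $d$ exceeds the minority sample size $n_1$, however the generator is trained on the minority data.

Let the classes belong to a regular exponential family and have squared separation $\Delta^2<d/n_1$. Let $\gamma$ be the size of the augmented minority class divided by the size of the majority class. With abundant majority data, empirical risk minimization misclassifies almost every real minority case whenever $\log\gamma$ is below $(d/n_1-\Delta^2)/2$. This holds for every generator if the learner can use the squared norm as a feature, and otherwise for every generator that does not inflate the data. The threshold is sharp, and the plug-in generator succeeds in a window centered at $\gamma=e^{d/(2n_1)}$. For logistic regression and support vector machines, we also find the sharp threshold for smaller majority samples. For Gaussian classes with $d/n_1$ fixed, we obtain the exact error curve of every generator. Finally, shrinking the generator toward the majority class removes the exponential cost.

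## 1 Introduction

A standard treatment of class imbalance is to fit a generator to the minority class, sample from it, and train a classifier on the enlarged data. The user must decide how many samples to draw. *Naive balancing* draws just enough to equalize the class counts.

Ma and Zhang (2026) analyzed this decision in fixed dimension. When imbalance matters and the generator is consistent, their best synthetic size is a lower-order correction to naive balancing, determined by the direction of the generator's error. They propose Validation-Tuned Synthetic Size (VTSS), which searches a range of sizes around the balanced one.

**What remains unclear: the case of scarce minority data.** Augmentation is most attractive when $n_1$ is small relative to the complexity of the data, and fixed-dimensional asymptotics exclude that case. Ma and Zhang leave the high-dimensional problem open. They also raise the dependence between real and synthetic samples, and ask whether a generator can be guided in a useful direction. This paper addresses all three issues.

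**Our perspective: the majority class reveals the generator's error.** A generator fitted to $n_1$ observations misses the minority distribution by a vector of squared length about $d/n_1$. It cannot compensate, because it does not know the direction of that vector. The classifier, however, also sees the majority class. If the two real classes are closer to each other than the generator is to the truth, the estimation error is the easiest way to separate the training labels. The classifier learns this *fingerprint*, and new minority cases do not carry it.

**Two guiding questions.**

> *Q1. Can a better generator make naive balancing work in high dimensions?*

Not if it learns from the minority class alone, under the conditions of Theorems 1 and 2. Below an explicit exponential size, minority recall tends to zero. The generator may know the model and use unlimited computation. Its output may depend arbitrarily on the real minority sample and may be filtered afterwards using both classes.

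> *Q2. How much must be added?*

With abundant majority data, the plug-in generator succeeds, to first order in the exponent, exactly when

$$
\big|\log\gamma-\mathrm{KL}(\mathcal P_1\|\mathcal P_{\rm syn})\big|<\mathrm{KL}(\mathcal P_1\|\mathcal P_0). \tag{1}
$$

Here $\mathcal P_0$, $\mathcal P_1$ and $\mathcal P_{\rm syn}$ are the majority, minority and synthetic distributions. The center of the window is $\gamma=e^{d/(2n_1)}$, and no generator covered by the lower bound reaches the window earlier. In fixed dimension the center tends to one, which recovers naive balancing.

**A practical recommendation: shrink before sampling.** Theorem 4 shows that naive balancing works again once the fitted minority model is shrunk toward the majority model by a James–Stein factor. For an unguided generator, the synthetic size should be searched on a logarithmic scale.

**Related work.** Nakada et al. (2024) and Xia and Klusowski (2026) bound the excess risk of oversampling in terms of generator error. Ma, Lyu and Zhang (2026) show that augmentation does not improve the ranking target in well-specified models. Hassanat et al. (2026) decompose augmentation into class weighting and a distortion. These results do not determine a necessary synthetic size.

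Blagus and Lusa (2013) found that SMOTE fails to remove the bias toward the majority class for most classifiers in high dimensions. That bias was analyzed without augmentation by Hall, Marron and Neeman (2005) and Lyu, Zhou and Zhong (2025). Chaudhuri et al. (2023) study the role of sample extremes in it.

Two earlier results are closest to ours. Rajput et al. (2019) prove that spherical noise augmentation can need exponentially many points to guarantee a margin. Odunlami et al. (2026) construct classifiers that are accurate on synthetic data and inaccurate on real data when the two can be distinguished. Our lower bound concerns the real test error of every empirical risk minimizer, ranges over generators, and has a matching upper bound.

The fingerprint statistic comes from tracing attacks in privacy (Homer et al., 2008; Dwork et al., 2015). The scale $e^{\rm KL}$ is familiar from importance sampling (Chatterjee and Diaconis, 2018), and we use the same likelihood-ratio truncation.

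**Organization.** Section 2 gives the model. Section 3 states the exponential law, Section 4 the exact Gaussian error curve, and Section 5 the result on guidance. Section 6 discusses scope. Details of the examples and all proofs are in the Supplementary Materials.

## 2 Notation and Problem Formulation

**Notation.** Limits are taken as $d\to\infty$, and "w.h.p." means with probability tending to one. A vector is $o_P(t)$ if its Euclidean norm is. We write $\Phi$ for the standard normal distribution function and $\ell_{\log}(t)=\log(1+e^{-t})$.

**Problem formulation.** Let $P_\eta$ have density $p_\eta(x)=\exp\{\eta^\top x-A(\eta)\}$ with respect to a base measure on $\mathbb R^d$. Its mean is $\mu(\eta)=\nabla A(\eta)$. The classes are $\mathcal P_0=P_{\eta_0}$ and $\mathcal P_1=P_{\eta_1}$, with means $\mu_0$ and $\mu_1$. Thus logistic regression is well specified. We observe $n_0$ majority and $n_1$ minority samples, all independent given the parameters.

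A statement about all generators must exclude one that has the answer built in, so we draw the parameters at random. Fix a closed symmetric convex set $\Omega$, and draw independently

$$
\eta_1\sim\mathcal N(0,I/m_0),\qquad \delta=\eta_1-\eta_0\sim\mathcal N(0,\Delta^2I/d),
$$

each conditioned to lie in $\Omega$. The number $m_0>0$ measures advance knowledge of the minority class, such as pretraining, in units of samples. Define

$$
m=m_0+n_1,\qquad \kappa=\frac dm,\qquad D=\sqrt{\kappa+\Delta^2},\qquad s=\frac{\Delta^2}{D}.
$$

When $m_0=o(n_1)$, we have $\kappa\sim d/n_1$.

A **generator** is any randomized map from the minority sample to $\tilde n$ points of $\mathbb R^d$. It may use full knowledge of the model and the prior. The **pool** $x^{(1)}_1,\dots,x^{(1)}_N$ consists of the $n_1$ real and $\tilde n$ synthetic minority points. Put $\gamma=N/n_0$, so that naive balancing is $\gamma=1$. The **plug-in generator** samples independently from $P_c$, where $c$ is the posterior mean of $\eta_1$ given the minority sample.

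Let $\mathcal F$ be a class of scores containing all affine functions. Let $V$ be the VC dimension of the sets $\{f>0\}$, $f\in\mathcal F$. We allow any loss satisfying

$$
C^{-1}\mathbf 1\{t\le0\}\le\ell(t)\le C\,\ell_{\log}(t)
$$

for a constant $C$. This includes the logistic, hinge and zero-one losses. An **empirical risk minimizer** (ERM) is any measurable choice of $\hat f\in\mathcal F$ for which

$$
\sum_{i\le n_0}\ell\big(-f(x_i^{(0)})\big)+\sum_{j\le N}\ell\big(f(x_j^{(1)})\big)
$$

is within $1$ of its infimum. Its errors on real data are $\mathrm{Err}_0=\mathcal P_0(\hat f>0)$ and $\mathrm{Err}_1=\mathcal P_1(\hat f\le0)$. The balanced error is their average.

## 3 The Exponential Law for the Synthetic Size

For a sequence $\tau_d\to0$, write $\varrho(v)=(\|v\|^2/d-1-\tau_d)_+$.

**Assumption 1 (Regular high-dimensional family).**

- (A1) $\kappa\to\infty$, $m\to\infty$, $n_0/m\to\infty$, and $\Delta^2=\beta\kappa$ for a fixed $\beta\in(0,1)$.
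- (A2) Before conditioning, both Gaussian priors give $\Omega/2$ probability tending to one.
- (A3) $A$ is finite on a neighborhood of $3\Omega$. For some $\tau_d\to0$ and all $\eta\in3\Omega$,

$$
\|\nabla^2A(\eta)-I\|_{\rm op}\le\tau_d,\qquad \mathbb E_{P_\eta}\,\varrho(x-\mu(\eta))\le e^{-\kappa}.
$$

Condition (A3) says that the features are whitened, that their covariance is stable over the prior, and that their norm has a light upper tail.

**Example 1.** Under (A1), conditions (A2) and (A3) hold for a suitable $\Omega$ in the following models.

1. Gaussian classes $\mathcal N(\eta,I_d)$.
2. Exponential tilts of independent, standardized, uniformly bounded features, when $m_0\gg\log d$.
3. Centered Gaussians in $\mathbb R^p$ with unknown covariance and quadratic features, when $m_0\gg p$. Here $d=p(p+1)/2$, so the results apply even when $n_1$ is much larger than $p$.

Call a generator **non-inflating** if its outputs satisfy $\sum_j\varrho(\tilde x_j-\mu_1)=O_P(\tilde ne^{-\kappa})$ for some $\tau_d\to0$. This asks that synthetic points be no farther from the minority mean than real ones. The plug-in generator is non-inflating. So are random oversampling and SMOTE in Example 1. For tilts of the uniform law on $\{\pm1\}^d$, so is every generator that outputs sign vectors.

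### 3.1 With General Learners and Abundant Majority Data

**Theorem 1 (Sharp synthetic size).** Suppose Assumption 1 holds. Fix $\varepsilon>0$, assume $\log(n_0/V)\ge s^2/2+\varepsilon\kappa$, and let $\hat f$ be any ERM. The following limits hold in probability.

**(a) Too few samples.** Suppose $\log\gamma\le(\kappa-\Delta^2)/2-\varepsilon\kappa$. Then $\mathrm{Err}_1\to1$ for every non-inflating generator. If $\mathcal F$ contains all functions $\theta^\top x+b+b'\|x\|^2$, then $\mathrm{Err}_1\to1$ for every generator. Both claims persist if the pool is replaced by a nonempty subset chosen using all the data.

**(b) The window.** Suppose $|\log\gamma-\kappa/2|\le\Delta^2/2-\varepsilon\kappa$. Then the plug-in generator gives $\mathrm{Err}_0\to0$ and $\mathrm{Err}_1\to0$.

**(c) Too many samples.** Suppose $\log\gamma\ge(\kappa+\Delta^2)/2+\varepsilon\kappa$. Then the plug-in generator gives $\mathrm{Err}_0\to1$.

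Lemma S1 gives $\mathrm{KL}(\mathcal P_1\|P_c)=\kappa/2+o_P(\kappa)$ and $\mathrm{KL}(\mathcal P_1\|\mathcal P_0)=\Delta^2/2+o_P(\kappa)$, which yields (1). The condition on $n_0$ holds, for instance, if $n_0\ge V^{1.01}$ and $\kappa=o(\log d)$.

**Remark 1 (Tuning and cross-fitting).** Part (a) covers VTSS: take the pool to be the union of the candidate training sets. Validation over any fixed finite grid of multipliers therefore has recall tending to zero. Splitting or cross-fitting within the minority sample is also covered, since either one defines another generator.

### 3.2 With Linear Learners and Smaller Majority Samples

With fewer majority samples the training data can be separable, and the choice among minimizers matters. Define the **linear learner** to return the maximum-margin hyperplane when the data are strictly linearly separable, and an affine ERM otherwise. This is the usual convention for unpenalized logistic regression and support vector machines.

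**Theorem 2 (Sharp synthetic size for linear learners).** Suppose Assumption 1 holds and $\log d=o(\kappa)$. Define

$$
\Lambda=\tfrac12(D-2s)\Big(D-2s+2\min\big\{s,\sqrt{2\log n_0}\big\}\Big).
$$

For the linear learner and each fixed $\varepsilon>0$, the following limits hold in probability.

**(a)** If $\log\gamma\le\Lambda-\varepsilon\kappa$, then $\mathrm{Err}_1\to1$ for every non-inflating generator. This persists after any data-dependent choice of a nonempty subset of the pool.

**(b)** If $\Lambda+\varepsilon\kappa\le\log\gamma\le D^2/2-\varepsilon\kappa$, then the plug-in generator gives $\mathrm{Err}_0\to0$ and $\mathrm{Err}_1\to0$.

**(c)** If $\log\gamma\ge D^2/2+\varepsilon\kappa$, then the plug-in generator gives $\mathrm{Err}_0\to1$.

Suppose that $n_0$ is polynomial in $d$ and $m_0=o(n_1)$. The smallest useful synthetic size, over all non-inflating generators, is then

$$
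\tilde n=\exp\Big\{\Big(\frac{(1-\beta)^2}{2(1+\beta)}+o(1)\Big)\frac d{n_1}\Big\}.
$$

In particular, no polynomial number of synthetic samples helps. Below this size the training data remain separable, so giving the synthetic points larger weights does not change the maximum-margin classifier.

## 4 Proportional Dimension: The Exact Error of Every Generator

The effect is already large at moderate $d/n_1$. In this section Assumption 1 is not used. Let $P_\eta=\mathcal N(\eta,I)$, $\eta_1\sim\mathcal N(0,I/m_0)$, and $d/m\to\kappa\in(0,\infty)$. Let $\delta$ be independent of $\eta_1$. Assume that $\|\delta\|\to\Delta\in(0,\infty)$ and $\langle\delta,\delta'\rangle\to0$ in probability, where $\delta'$ is an independent copy. This allows both dense and sparse class differences.

We work with the synthetic population risk. A generator now returns a distribution $Q$, and $q$ denotes the Lebesgue density of its absolutely continuous part. The classifier is the Bayes rule for $\mathcal P_0$ against $\gamma Q$. Up to a Lebesgue-null set, it is $\mathbf 1\{\gamma q>p_0\}$, where $p_y$ is the Lebesgue density of $\mathcal P_y$. For the plug-in generator this is population logistic regression.

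**Theorem 3 (Exact error curve).** For every generator there is a random variable $W\ge0$ with $\mathbb EW\le1$ such that, uniformly in $\gamma>0$,

$$
\mathbb E\,\mathrm{Err}_1=\mathbb E\,\Phi\Big(\frac{(\kappa-\Delta^2)/2-\log(\gamma W)}{D}\Big)+o(1),
$$

$$
\mathbb E\,\mathrm{Err}_0=\mathbb E\,\Phi\Big(\frac{\log(\gamma W)-(\kappa+\Delta^2)/2}{D}\Big)+o(1).
$$

Consequently:

**(a)** The expected balanced error is at least $\Phi(-s/2)-o(1)$ for every generator and every size.

**(b)** Any generator that attains this bound needs $\liminf\gamma\ge e^{\kappa/2}$.

**(c)** The plug-in generator has $W\to1$ in probability. It attains the bound if and only if $\gamma\to e^{\kappa/2}$.

**Example 2 (Size of the effect).** Take $\kappa=10$ and $\Delta=3$. In the limit, naive balancing with the plug-in generator misses about $55\%$ of minority cases. The optimal multiplier is $e^5\approx148$, at which both errors are about $15\%$.

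**Example 3 (Sparse differences).** Suppose the classes differ by $\pm\Delta$ in one uniformly random coordinate, and $m_0\le n_1\le n_0$. Selecting the coordinate with the largest absolute difference of sample means gives balanced error $\Phi(-\Delta/2)+o_P(1)$. After augmentation, part (a) gives error at least $\Phi\big(-\Delta^2/(2\sqrt{\kappa+\Delta^2})\big)-o(1)$, which is close to $1/2$ for large $\kappa$. Thus an unrestricted learner loses the benefit of sparsity, for every generator and every size.

## 5 Guidance Toward the Majority Class

The lower bounds use the generator's ignorance of $\eta_0$. Return to Assumption 1, and let $\hat\eta_0$ maximize the majority likelihood over $2\Omega$. The **guided generator** samples independently from $P_{\tilde c}$, where

$$
\tilde c=\hat\eta_0+\Big(1-\frac{\kappa}{\|c-\hat\eta_0\|^2}\Big)_+(c-\hat\eta_0).
$$

This is positive-part shrinkage in the sense of James and Stein (1961). It does not require knowledge of $\Delta$.

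**Theorem 4 (Guidance restores naive balancing).** In the setting of Theorem 1 or Theorem 2, the guided generator with $\gamma=1$ gives $\mathrm{Err}_0\to0$ and $\mathrm{Err}_1\to0$ in probability.

The guided generator is still far from the truth, since $\mathrm{KL}(\mathcal P_1\|P_{\tilde c})$ is of order $\kappa$. Its remaining error, however, points in a direction that the data do not reveal, so the classifier cannot use it as a fingerprint.

## 6 Discussion

In high dimensions, the amount of synthetic data to add is governed by the generator's Kullback–Leibler error as well as by the class counts. That error enters in the exponent, and the cost cannot be avoided by better modeling of the minority sample.

The results have a definite scope. The lower bounds concern generators that do not see the majority class and do not know the direction of the class difference. For purely linear learners they also require that the data not be inflated. Theorems 1 and 2 concern unpenalized training with the default decision threshold, and they do not rule out a repair by recalibrating the threshold on real data. In Theorem 3, moving the threshold is equivalent to changing $\gamma$. It therefore repairs Example 2 but not Example 3. Sharp sizes under strong penalties and under misspecification remain open.

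# Supplementary Materials

## S1 Details of Example 1

*Model 1.* Take $\Omega=\mathbb R^d$. The Hessian is $I$. The chi-square tail bound gives $\mathbb E\varrho\le e^{-c_1\tau_d^2d}$ for large $d$ and a constant $c_1>0$, so $\tau_d=m^{-1/4}$ works.

*Model 2.* Take $\Omega=[-t,t]^d$ with $t\to0$ and $t^2m_0/\log d\to\infty$. A union bound gives (A2), since $\Delta^2/d\le1/m_0$. The Hessian is diagonal with entries $1+O(t)$. Hoeffding's inequality gives (A3) for any $\tau_d\to0$ with $\tau_d\gg t+m^{-1/2}$. Also $\|\mu_1\|=O(t\sqrt d)$, so every sign vector is within $(1+o(1))\sqrt d$ of $\mu_1$.

*Model 3.* Let the base law be that of $x=(ZZ^\top-I)/\sqrt2$ with $Z\sim\mathcal N(0,I_p)$, in the space of symmetric matrices with the Frobenius inner product. Under $P_\eta$ we have $Z\sim\mathcal N(0,\Sigma)$ with $\Sigma=(I-\sqrt2\eta)^{-1}$, and

$$
\mathrm{Var}\langle H,x\rangle=\|\Sigma^{1/2}H\Sigma^{1/2}\|_F^2.
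$$

Take $\Omega=\{\|\eta\|_{\rm op}\le t\}$ with $t\to0$ and $t^2m_0/p\to\infty$. The Hessian condition follows. So does (A2), because both priors have operator norm $O_P(\sqrt{p/m_0})$. Finally,

$$
\|x-\mu(\eta)\|/\sqrt d\le\|Z\|^2/p+O(p^{-1/2}).
$$

Since $\kappa=o(p)$, the chi-square tail bound completes (A3).

In all three models, these tail bounds and $n_1\le d$ place every real minority point within $(1+o_P(1))\sqrt d$ of $\mu_1$. The same then holds for their convex hull. Hence random oversampling and SMOTE are non-inflating.

## S2 Proofs

We use two published facts.

**(F1)** Suppose $Z$ has density proportional to $e^{-U}$ on a convex set, with $\nabla^2U\succeq MI$. For every 1-Lipschitz $g$ and real $t$,

$$
\mathbb Ee^{t(g(Z)-\mathbb Eg(Z))}\le e^{t^2/(2M)}.
$$

In particular, $\mathrm{Var}\,g(Z)\le1/M$ (Bakry and Émery, 1985; Bobkov and Ledoux, 2000).

**(F2)** Let $P_n$ be the empirical law of $n$ independent draws from $P$. For a class of sets of VC dimension $V\le n$,

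$$
\sup_B\{P(B)-2P_n(B)\}=O_P\big((V/n)\log(en/V)\big),
$$

uniformly over $P$ and the class (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1).

Assumption 1 is in force except in Section S2.4. We pass to subsequences when convenient. The symbol $\varepsilon'$ denotes a positive constant that may change between occurrences.

### S2.1 Three Lemmas

For $\eta,\eta'\in3\Omega$ with $\|\eta-\eta'\|=O(D)$, condition (A3) gives

$$
\mu(\eta)-\mu(\eta')=\eta-\eta'+o(D), \tag{S1}
$$

$$
\log\mathbb E_{P_\eta}e^{\langle\eta'-\eta,\,x-\mu(\eta)\rangle}=\tfrac12\|\eta-\eta'\|^2+o(\kappa), \tag{S2}
$$

$$
\log(p_\eta/p_{\eta'})(x)=\tfrac12\|\eta-\eta'\|^2+o_P(\kappa)\quad\text{for }x\sim P_\eta. \tag{S3}
$$

The first two are Taylor expansions of $A$. The variable in (S3) has mean equal to the left side of (S2), and its variance is $O(\kappa)$.

Let $\mathcal G$ be the $\sigma$-field generated by the minority sample and the generator's randomness. Let $\mathcal H$ be generated by $\mathcal G$, $\eta_0$, the majority sample and all other algorithmic randomness. Every trained classifier is $\mathcal H$-measurable. Recall that $c=\mathbb E[\eta_1\mid\mathcal G]$, and put

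$$
c'=\mathbb E[\eta_1\mid\mathcal H],\qquad \xi=\eta_1-c,\qquad \zeta=\eta_1-c',\qquad a=c-\eta_0=\delta-\xi,\qquad u=\frac a{\|a\|},
$$

$$
m'=m+\frac d{\Delta^2},\qquad \kappa'=\frac d{m'}=\frac{\kappa\Delta^2}{D^2}.
$$

Then $\eta_1,c,c'\in\Omega$ and $\eta_0\in2\Omega$.

**Lemma S1 (Posterior geometry).** For every $v\in\mathbb R^d$,

$$
\mathbb E[e^{\langle v,\xi\rangle}\mid\mathcal G]\le e^{\|v\|^2/(2(1-\tau_d)m)},\qquad \mathbb E[e^{\langle v,\zeta\rangle}\mid\mathcal H]\le e^{\|v\|^2/(2(1-\tau_d)m')}. \tag{S4}
$$

Up to $o_P(\kappa)$, the squared norms of $\xi,\zeta,\delta,a$ equal $\kappa,\kappa',\Delta^2,D^2$, respectively. Moreover, $c'=\eta_0+su+o_P(D)$.

*Proof.* Given $\mathcal H$, the parameter $\eta_1$ has density proportional to $e^{-U}$ on $\Omega\cap(\eta_0+\Omega)$, where

$$
U(\eta)=\frac{m_0}2\|\eta\|^2+\sum_{j\le n_1}\big\{A(\eta)-\eta^\top x_j^{(1)}\big\}+\frac d{2\Delta^2}\|\eta-\eta_0\|^2.
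$$

Here $\nabla^2U\succeq(1-\tau_d)m'I$. Thus (F1) gives the second bound in (S4), together with

$$
\mathbb E[\|\zeta\|^2\mid\mathcal H]\le\kappa'/(1-\tau_d),\qquad \mathrm{Var}(\|\zeta\|\mid\mathcal H)=O(1/m).
$$

For a matching lower bound we use the van Trees argument (Gill and Levit, 1995) with a cutoff. Let $\|\cdot\|_\Omega$ be the gauge of $\Omega$, and set $\chi(\eta)=\min\{1,2(1-\|\eta\|_\Omega)_+\}$. For large $d$, the set $\Omega$ contains the ball of radius $\Delta/\sqrt d$. Otherwise it would lie in a slab of that half-width, contradicting (A2). Hence $\chi$ is $O(\sqrt m)$-Lipschitz.

The function $\varphi(\eta)=\chi(\eta)\chi(\eta-\eta_0)$ vanishes on the boundary of the posterior support, and $\mathbb E\varphi(\eta_1)\to1$ by (A2). Integration by parts gives

$$
\mathbb E\big[\varphi(\eta_1)\langle\zeta,\nabla U(\eta_1)\rangle\big]=d\,\mathbb E\varphi(\eta_1)+\mathbb E\langle\zeta,\nabla\varphi(\eta_1)\rangle=(1-o(1))d.
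$$

The three terms of

$$
\nabla U(\eta_1)=m_0\eta_1+\sum_{j\le n_1}(\mu_1-x_j^{(1)})+(d/\Delta^2)\delta
$$

are centered and uncorrelated, so $\mathbb E\|\nabla U(\eta_1)\|^2\le(1+\tau_d)m'd$. By Cauchy–Schwarz, $\mathbb E\|\zeta\|^2\ge(1-o(1))\kappa'$. Together with the almost sure upper bound, this gives $\mathbb E[\|\zeta\|^2\mid\mathcal H]=\kappa'+o_P(\kappa)$. The variance bound then gives $\|\zeta\|^2=\kappa'+o_P(\kappa)$.

The claims for $\xi$ follow in the same way, omitting the last term of $U$ and the second factor of $\varphi$.

By (A2), $\|\delta\|^2=\Delta^2+o_P(\kappa)$. Since $\delta$ is independent of $\xi$, we have $\langle\delta,\xi\rangle=o_P(\kappa)$, which gives the norm of $a$. Finally, put $g=s/D$. Then

$$
\mathbb E\|\eta_1-\eta_0-ga\|^2=\mathbb E\|(1-g)\delta+g\xi\|^2\le(1-g)^2\Delta^2+g^2\kappa+o(\kappa)=\kappa'+o(\kappa).
$$

Since $\eta_0+ga$ is $\mathcal H$-measurable, the left side equals $\mathbb E\|\zeta\|^2+\mathbb E\|c'-\eta_0-ga\|^2$. The last term is therefore $o(\kappa)$. ∎

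The next lemma converts error bounds on the training distributions into bounds on the real minority class.

**Lemma S2 (Transfer to real minority cases).** Let the set $B$ and the parameter $\eta\in2\Omega$ be $\mathcal H$-measurable. Suppose $\|\eta_1-\eta\|^2=\kappa'+b^2+o_P(\kappa)$ for a deterministic $b=O(D)$. If $P_\eta(B)\le e^{-b^2/2-\varepsilon\kappa}$ w.h.p. for a fixed $\varepsilon>0$, then $\mathcal P_1(B)=o_P(1)$.

In particular, this applies with $(\eta,b)=(\eta_0,s)$ and with $(\eta,b)=(c,D-s)$.

*Proof.* Fix $0<t<\min\{\varepsilon,1\}/4$, and define

$$
F=\big\{x:\ \|x-\mu(c')\|^2\le(1+t)d,\ \ \langle\zeta,x-\mu(c')\rangle\ge(1-t)\kappa'\big\}.
$$

Under $\mathcal P_1$, the inner product has mean $\kappa'+o_P(\kappa)$ and variance $O_P(\kappa)$. Also $\|\mu_1-\mu(c')\|=o_P(\sqrt d)$. With (A3), this gives $\mathcal P_1(F)=1-o_P(1)$.

For each fixed $x$, (S4) and Chernoff's bound give $\mathbb P(x\in F\mid\mathcal H)\le e^{-(1-4t)\kappa'/2}$ for large $d$. Integrate over $x\in B$ with respect to $P_\eta$ and apply Markov's inequality. Then, w.h.p.,

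$$
P_\eta(B\cap F)\le e^{t\kappa-(1-4t)\kappa'/2}P_\eta(B).
$$

By (S3) and $\kappa'\le\kappa$,

$$
\mathcal P_1(B)\le o_P(1)+e^{(\kappa'+b^2)/2+t\kappa}P_\eta(B\cap F)\le o_P(1)+e^{(4t-\varepsilon)\kappa}.
$$

The two special cases follow from $\Delta^2-\kappa'=s^2$ and $\kappa-\kappa'=(D-s)^2$. ∎

Write $v(x)=x-\mu(c)$ and $\bar D^2=D^2/(1-\tau_d)$. Given $\mathcal G$, the vectors $\delta$ and $\xi$ are independent and centered. Hence (F1) and (S4) give

$$
\mathbb E[e^{\langle a,v\rangle}\mid\mathcal G]\le e^{\bar D^2\|v\|^2/(2d)}\quad\text{for every }\mathcal G\text{-measurable }v. \tag{S5}
$$

This applies to every pool point, whether real or synthetic.

We also need to change the center in $\varrho$. If $\|w\|\le2D$, then

$$
\|v+w\|^2/d\le(1+m^{-1/2})\|v\|^2/d+O(m^{-1/2}).
$$

So such a shift costs at most a factor of $2$, once $\tau_d$ is replaced by a larger null sequence. Both $\mu_0$ and $\mu_1$ are within $2D$ of $\mu(c)$ w.h.p. By (A3), the plug-in generator is therefore non-inflating. For a suitable $\tau_d$ we also have

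$$
\sum_{i\le n_0}\varrho(v(x_i^{(0)}))=O_P(n_0e^{-\kappa}),\qquad \sum_{j\le N}\varrho(v(x_j^{(1)}))=O_P(Ne^{-\kappa}). \tag{S6}
$$

The second bound requires a non-inflating generator.

**Lemma S3 (The fingerprint classifier).** Fix $\alpha\in(0,1)$ and let $z=(1-\alpha)D$. For every generator, some score of the form $\theta^\top x+b+b'\|x\|^2$ has total logistic loss at most

$$
e^{o_P(\kappa)}\big(n_0e^{-z^2/2}+Ne^{-(D-z)^2/2}\big)
$$

on the majority sample and the pool. For a non-inflating generator, an affine score suffices.

*Proof.* Define a quadratic score and an affine score by

$$
f_2(x)=\langle a,v(x)\rangle+\frac{\alpha\bar D^2}2\Big(1+\frac{\|v(x)\|^2}d\Big),\qquad f_1(x)=\langle a,v(x)\rangle+\frac{\alpha\bar D^2}2(2+\tau_d).
$$

Then $f_2\le f_1+\bar D^2\varrho(v)$.

For each pool point, the quadratic term in $f_2$ cancels the factor from (S5):

$$
\mathbb E\big[e^{-\alpha f_2(x_j^{(1)})}\mid\mathcal G\big]\le e^{-\alpha^2\bar D^2/2}\le e^{-(D-z)^2/2}.
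$$

For the majority class, (S1) and Lemma S1 give $f_1(x)=\langle a,x-\mu_0\rangle-(1-\alpha)D^2+o_P(\kappa)$, with a remainder independent of $x$. Apply (S2) with $\eta=\eta_0$ and $\eta'=\eta_0+(1-\alpha)a\in2\Omega$. This gives

$$
\mathbb E_{\mathcal P_0}e^{(1-\alpha)f_1}=e^{-z^2/2+o_P(\kappa)}.
$$

For $\lambda\in(0,1]$ we have $\ell_{\log}(t)\le e^{-\lambda t}/\lambda$. Conditional Markov inequalities now bound the pool loss of $f_2$ and the majority loss of $f_1$ as required.

Since $\ell_{\log}$ is decreasing and 1-Lipschitz,

$$
\ell_{\log}(-f_2)\le\ell_{\log}(-f_1)+\bar D^2\varrho(v),\qquad \ell_{\log}(f_1)\le\ell_{\log}(f_2)+\bar D^2\varrho(v).
$$

The added terms are negligible by (S6), because $\kappa>D^2/2$. The first inequality proves the claim for $f_2$, and the second proves it for $f_1$. ∎

### S2.2 Proof of Theorem 1

By the conditions on $\ell$, an ERM makes at most $C^2L+C$ training errors whenever some member of $\mathcal F$ has total logistic loss $L$.

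*(a)* We may assume $\varepsilon<1$. Take $z=s+\varepsilon\kappa/D$, which is less than $D$. The hypothesis reads $\log\gamma\le D^2/2-Dz$, or equivalently $Ne^{-(D-z)^2/2}\le n_0e^{-z^2/2}$.

By Lemma S3, the ERM makes at most $n_0e^{-z^2/2+o_P(\kappa)}+C$ training errors. Deleting pool points only lowers the loss of the comparison score, so this also holds for any subset of the pool. By (F2) and the assumption on $n_0/V$,

$$
\mathcal P_0(\hat f>0)\le e^{-s^2/2-\varepsilon'\kappa}\quad\text{w.h.p.}
$$

Lemma S2 with $(\eta_0,s)$ gives $\mathcal P_1(\hat f>0)=o_P(1)$.

*(b)* Along a subsequence, $\log\gamma=D^2/2-Dz+o(\kappa)$, where $z/D$ is a constant in $(0,s/D)$. The only fact we need about $n_0$ is

$$
V/n_0\le e^{-z^2/2+o(\kappa)}. \tag{S7}
$$

The two terms in Lemma S3 now have the same exponent. Applying (F2) to the majority sample gives $\mathrm{Err}_0=o_P(1)$. Since $\tilde n\sim N$, applying it conditionally to the synthetic sample gives

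$$
P_c(\hat f\le0)\le e^{-(D-z)^2/2+o_P(\kappa)}.
$$

As $z/D<s/D$, Lemma S2 with $(c,D-s)$ gives $\mathrm{Err}_1=o_P(1)$.

*(c)* Here we need only $V\le n_0e^{o(\kappa)}$. The constant score $\log\gamma$ has total logistic loss $O(n_0\log\gamma)$. By (F2), $P_c(\hat f\le0)\le e^{-D^2/2-\varepsilon\kappa/2}$ w.h.p. Then (S3) gives

$$
\mathcal P_0(\hat f\le0)\le o_P(1)+e^{D^2/2+\varepsilon\kappa/4}P_c(\hat f\le0)=o_P(1).\qquad∎
$$

### S2.3 Proof of Theorem 2

Put $r_0=\sqrt{2\log n_0}$ and $r=\sqrt{2\log N}$. Pass to a subsequence on which $r_0/D$ and $r/D$ converge in $[0,\infty]$.

A large multiple of a strictly separating score is an ERM, and $V=d+1=e^{o(\kappa)}$. So part (c) follows from the proof of Theorem 1(c). If $\lim r_0/s>1$, then $\Lambda=(\kappa-\Delta^2)/2$ and Theorem 1 gives the other parts too. We may therefore assume $r_0\le s+o(D)$, in which case

$$
2\log\gamma-2\Lambda=r^2-(D-2s+r_0)^2+o(\kappa). \tag{S8}
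$$

*Step 1: extent of the samples along $u$.* For fixed $t\in(0,1)$, (S2) and Chernoff's bound give

$$
\mathcal P_0\big(\langle u,x-\mu_0\rangle\ge t\|a\|\big)\le e^{-t^2D^2/2+o_P(\kappa)}.
$$

If $r\le D$, then $Ne^{-\kappa}\to0$, so (S6) gives $\max_j\|v(x_j^{(1)})\|^2\le(1+o_P(1))d$. Union bounds, using (S5) for the pool, now yield

$$
\max_i\langle u,x_i^{(0)}-\mu_0\rangle\le r_0+o_P(D),\qquad \min_j\langle u,x_j^{(1)}-\mu_0\rangle\ge D-r-o_P(D). \tag{S9}
$$

*Step 2: points in the convex hulls.* Consider $n$ independent draws from $P_\eta$. Let $\eta,\eta'\in3\Omega$ satisfy $\|\eta'-\eta\|=O(D)$ and $\frac12\|\eta'-\eta\|^2\le\log n-2t\kappa$ for a fixed $t>0$. We claim that the convex hull of the draws contains a point $\mu(\eta')+o_P(D)$.

Let $K=ne^{-t\kappa}$ and $F=\{p_{\eta'}\le Kp_\eta\}$. By (S3), $P_{\eta'}(F)\to1$. Accept each draw with probability $\mathbf 1_F\,p_{\eta'}/(Kp_\eta)$. The number accepted is $(1+o_P(1))e^{t\kappa}\gg d$, and the accepted points are independent with law $P_{\eta'}(\cdot\mid F)$. By Cauchy–Schwarz in each direction, this law has mean $\mu(\eta')+o(1)$. Its covariance has trace $O(d)$. The average of the accepted points proves the claim.

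Apply the claim to parameters on the segment from $\eta_0$ to $c$. It shows that the majority hull contains a point

$$
h_0=\mu_0+r_0u+o_P(D).
$$

If $r_0=o(D)$, use instead the sample mean, whose error is $O_P(\sqrt{d/n_0})=o_P(D)$. Likewise, for the plug-in generator with $0<\lim r/D<1$, the pool hull contains a point

$$
h_1=\mu_0+(D-r)u+o_P(D).
$$

*Step 3: test points.* Let $w$ be an $\mathcal H$-measurable unit vector. Lemma S1 gives $\delta=su+\zeta+o_P(D)$ and $\langle w,\zeta\rangle=o_P(1)$. By (S1) and (A3), new observations $X_y\sim\mathcal P_y$ satisfy

$$
\langle w,X_0-\mu_0\rangle=o_P(D),\qquad \langle w,X_1-\mu_0\rangle=s\langle w,u\rangle+o_P(D). \tag{S10}
$$

When the two hulls are at distance $\Gamma>0$, write the maximum-margin rule as $\mathbf 1\{\langle w,x-\mu_0\rangle>\hat z\}$ with $\|w\|=1$. Each hull is at distance $\Gamma/2$ from its boundary.

*Step 4: part (a).* By (S8), $r\le D-2s+r_0-\varepsilon'D$. By (S9), the hulls are disjoint w.h.p., and

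$$
\Gamma\ge2(s-r_0)+\varepsilon'D-o_P(D).
$$

Deleting pool points can only increase $\Gamma$. Using $h_0$, we get $\hat z\ge r_0\langle w,u\rangle+\Gamma/2-o_P(D)$. By (S10),

$$
\hat z-\langle w,X_1-\mu_0\rangle\ge(s-r_0)(1-\langle w,u\rangle)+\varepsilon'D/2-o_P(D).
$$

The right side is positive w.h.p., so $\mathrm{Err}_1\to1$.

*Step 5: part (b).* By (S8), $r\ge D-2s+r_0+\varepsilon'D$. In particular $r>r_0$, and

$$
z_*:=(D-r+r_0)/2\le s-\varepsilon'D/2.
$$

Suppose first that $\lim(r+r_0)/D<1$. By (S9) and Step 2,

$$
D-r-r_0-o_P(D)\le\Gamma\le\langle w,h_1-h_0\rangle=(D-r-r_0)\langle w,u\rangle+o_P(D).
$$

Hence $\langle w,u\rangle\to1$ and $\Gamma=D-r-r_0+o_P(D)$. Since

$$
\langle w,h_0-\mu_0\rangle+\Gamma/2\le\hat z\le\langle w,h_1-\mu_0\rangle-\Gamma/2,
$$

we obtain $\hat z=z_*+o_P(D)$. The limit of $z_*/D$ lies in $(0,s/D)$, so both errors vanish by (S10).

Suppose instead that $\lim(r+r_0)/D\ge1$. Define $z$ as in the proof of Theorem 1(b). The upper bound on $\gamma$ makes $z/D$ a positive constant, and

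$$
z=\frac D2-\frac{(r-r_0)(r+r_0)}{2D}+o(D)\le z_*+o(D)\le r_0+o(D).
$$

Thus $z/D<s/D$ and (S7) holds. The proof of Theorem 1(b) applies. ∎

### S2.4 Proof of Theorem 3

Here $\xi=\eta_1-c\sim\mathcal N(0,I/m)$ is independent of $\mathcal G$. Let $X$ be a new minority observation and put $Y=X-c$. Given $\mathcal G$, the point $X$ has the density $\bar p$ of $\mathcal N(c,(1+1/m)I)$. Define

$$
W=q(X)/\bar p(X).
$$

Then $W$ is measurable with respect to $(\mathcal G,Y)$, and $\mathbb EW\le1$. The classifier labels $X$ as minority exactly when $\log(\gamma W)>L$, where $L=\log(p_0/\bar p)(X)$.

Gaussian conditioning gives $\xi=Y/(m+1)-\xi'$, where $\xi'\sim\mathcal N(0,I/(m+1))$ is independent of $(\mathcal G,Y,\delta)$. Thus $X-\eta_0=\frac m{m+1}Y+\xi'+\delta$. Put $U_1=\langle Y,\xi'\rangle$ and $U_2=\langle Y,\delta\rangle$. Expanding the densities,

$$
\begin{aligned}
L&=\frac{m\|Y\|^2}{2(m+1)^2}+\frac d2\log\Big(1+\frac1m\Big)-\frac{\|\xi'+\delta\|^2}2-\frac{m(U_1+U_2)}{m+1}\\
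&=\frac{\kappa-\Delta^2}2-U_1-U_2+o_P(1).
\end{aligned}
$$

Given $(\mathcal G,Y)$, the variables $U_1$ and $U_2$ are independent, and $U_1$ is centered Gaussian with variance $\kappa+o_P(1)$. For $U_2$ we use the two-copy argument of Diaconis and Freedman (1984). Its conditional characteristic function $\phi(t)$ satisfies

$$
\mathbb E\phi(t)\to e^{-t^2\Delta^2/2},\qquad \mathbb E|\phi(t)|^2=\mathbb Ee^{-t^2(1+1/m)\|\delta-\delta'\|^2/2}\to e^{-t^2\Delta^2}.
$$

So the conditional law of $(U_1,U_2)$ converges weakly, in probability, to $\mathcal N(0,\kappa)\otimes\mathcal N(0,\Delta^2)$. The conditional distribution function of $L$ therefore converges uniformly, in probability, to that of $\mathcal N((\kappa-\Delta^2)/2,D^2)$. Evaluating it at $\log(\gamma W)$ gives the formula for $\mathrm{Err}_1$.

For the other error, let $R=(p_0/p_1)(X)=\exp\{-U_2-\Delta^2/2+o_P(1)\}$. Then

$$
\mathbb E\,\mathrm{Err}_0=\mathbb E\big[R\,\mathbf 1\{L<\log(\gamma W)\}\big].
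$$

Both $R$ and its weak limit have mean one, so $R$ is uniformly integrable. After truncating $R$, the same uniform convergence applies to the $R$-weighted law of $L$. In the limit, the weight shifts the mean of $-U_2$ to $\Delta^2$. This gives the formula for $\mathrm{Err}_0$.

The expected balanced error is therefore $\mathbb E\Psi(\log(\gamma W)-\kappa/2)+o(1)$, where

$$
\Psi(t)=\tfrac12\Phi\Big(\frac{-t-\Delta^2/2}D\Big)+\tfrac12\Phi\Big(\frac{t-\Delta^2/2}D\Big).
$$

The function $\Psi$ is even and strictly increasing in $|t|$, with $\Psi(0)=\Phi(-s/2)$. This proves (a). It also shows that the bound is attained exactly when $\gamma W\to e^{\kappa/2}$ in probability. Fatou's lemma and $\mathbb EW\le1$ then give (b). For the plug-in generator,

$$
\log W=\frac d2\log\Big(1+\frac1m\Big)-\frac{\|Y\|^2}{2(m+1)}=o_P(1),
$$

which gives (c). ∎

### S2.5 Proof of Theorem 4

Let $\bar x_0$ be the majority sample mean. Strong convexity of $A$ and first-order optimality give

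$$
(1-\tau_d)\|\hat\eta_0-\eta_0\|\le\|\bar x_0-\mu_0\|=o_P(D).
$$

The shrinkage factor therefore converges to $\Delta^2/D^2$. By Lemma S1,

$$
\tilde c=\eta_0+su+o_P(D)=c'+o_P(D).
$$

Also $\tilde c\in2\Omega$, so Lemma S2 applies with $(\eta,b)=(\tilde c,0)$. Along a subsequence, one of the following two cases holds.

*Case 1: $\log(n_0/V)\ge\varepsilon'\kappa$.* Consider the affine score

$$
f(x)=\frac s{2D}\Big(\langle a,x-\mu_0\rangle-\frac{sD}2\Big).
$$

Since $a\in3\Omega$ and $s/(2D)<1/4$, the relevant tilts stay in $3\Omega$. By (S1) and (S2), both $\mathbb E_{\mathcal P_0}e^f$ and $\mathbb E_{P_{\tilde c}}e^{-f}$ equal $e^{-s^2/8+o_P(\kappa)}$.

W.h.p., $\ell_{\log}(f(x))\le1+|\langle a,v(x)\rangle|$ for all $x$. By (S5), the real minority points thus contribute loss $O_P(n_1D)$, and $n_1\le d\le V$. The total logistic loss of $f$ is therefore at most $n_0e^{-\varepsilon'\kappa}$ w.h.p.

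By (F2), both $\mathrm{Err}_0$ and $P_{\tilde c}(\hat f\le0)$ are at most $e^{-\varepsilon'\kappa}$ w.h.p. Lemma S2 gives $\mathrm{Err}_1=o_P(1)$.

*Case 2: the linear learner with $\log n_0=o(\kappa)$.* Use the union bounds in Step 1 of Section S2.3. Up to $o_P(D)$, the projection $\langle u,x-\mu_0\rangle$ is at most $0$ on the majority sample, at least $s$ on the synthetic sample, and at least $D$ on the real minority sample.

The majority and synthetic sample means are $\mu_0+o_P(D)$ and $\mu_0+su+o_P(D)$. Using them as $h_0$ and $h_1$ in the argument of Step 5 gives $\langle w,u\rangle\to1$ and $\hat z=s/2+o_P(D)$. Both errors vanish by (S10). ∎
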